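# Learning-Rate Transitions in the Spectra of Linear-width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear two-layer networks whose width, input dimension and sample size are proportional. Both layers are trained by multi-pass stochastic gradient descent (SGD) until the training loss is small. Experiments show that, beyond some learning rate, an eigenvalue aligned with the teacher leaves the bulk of the weight spectrum and the test error improves. We prove that this transition occurs and identify its cause: minibatch noise shrinks the second layer, so the first layer must grow a spike to keep fitting the labels. When the second layer has a small relative learning rate, we obtain closed formulas for the critical learning rate, the outlier, its overlap with the teacher and the test error. When both layers have the same rate, we determine the sharp upper limit on learning rates that allow convergence, which is more than twice the limit of the kernel regime. With a warm-up, the spikes of the weight matrix and the conjugate kernel diverge at explicit rates as this limit is approached.

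## 1 Introduction

A sufficiently wide neural network (NN) trained with small steps behaves like a kernel machine [2]. Wang, Engel, Sarwate, Dumitriu and Chiang [1] proposed to detect departures from this behavior through the spectra of the weight matrix, the conjugate kernel (CK) and the neural tangent kernel (NTK). They worked in the *linear-width regime* (LWR), where the sample size $n$, the dimension $d$ and the width $h$ are comparable. For gradient descent on the first layer with a stable step size and a large width ratio, they proved that the bulk spectra do not move.

Their experiments go further. They train both layers by SGD until the loss is below $10^{-5}$ and vary the learning rate. Past a threshold, an outlier appears in the weight and kernel spectra, and its eigenvector aligns with the teacher or the labels. The NTK bulk shrinks and the test error drops. They compare this to the Baik–Ben Arous–Péché (BBP) transition [3]. A proof must follow the network through an unstable phase and on to small loss, which neither lazy-training nor few-step analyses can do. We address the following question:

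<p align="center"><i>At which learning rate does a fully trained network acquire a teacher-aligned outlier, and what does it gain?</i></p>

Our contributions are the following. Here $\sigma$ is the activation and expectations are under the standard Gaussian law.

- **An exact BBP transition.** When the second layer is trained slowly, SGD with constant learning rate converges up to twice its linear stability threshold, at all aspect ratios. We compute the critical learning rate, the outlier and its overlap with the teacher (Theorem 5.2 and Corollary 5.3).
- **The exact gain in test error.** In the same setting, a large learning rate removes an explicit fraction of the error inherited from the initialization. No nonlinear component of the teacher is learned (Proposition 5.1 and Theorem 5.2).
- **The largest learning rate.** With equal rates in both layers, the linearized network is stable only below $2/(\mathbb E\sigma^2+\mathbb E\sigma'^2)$. The network itself converges at every rate below $2/\mathbb E\sigma^2$ once $h/n$ is a large enough constant. This bound cannot be raised at any width (Theorem 5.4).
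- **Diverging spikes.** With a warm-up, convergence up to $2/\mathbb E\sigma^2$ holds for all $h\ge n$ and for the dimensions in Table 1 of [1]. Near this limit we identify the top eigenvalues and eigenvectors of the weight matrix and the CK (Theorem 5.5).

## 2 Additional Related Work

**Spikes Created by Training.** Ba et al. [4] proved a BBP transition after one gradient step. Cui et al. [5] characterized the test error after one large step, and Wang, Wu and Fan [6] described CK spikes after finitely many steps. Lauditi, Pehlevan and Bordelon [7] track outliers by dynamical mean-field theory, for nonlinear networks of infinite width and linear networks of proportional width. Dynamical BBP transitions are solved for linear models in [8, 9]. The spikes studied in [10] arise under online SGD and are orthogonal to the teacher. We know of no earlier proof of a teacher-aligned BBP threshold for a nonlinear linear-width network trained to small loss by multi-pass SGD.

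**Catapults and Stochastic Stability.** Lewkowycz et al. [11] introduced the catapult phase, which has been analyzed in quadratic models [12, 13]. Following a parameter norm through the instability is an idea from [11, 13]. Zhu et al. [14] linked SGD catapults to generalization empirically. Gess and Heydecker [15] treat them rigorously for one-dimensional inputs with zero labels. That the stability of small-batch SGD is governed by the trace of the kernel was shown for least squares in [16] and studied for NNs in [17].

**Ideas Used in the Proofs.** Our identity (B.2) is the balancedness law of [18] with the correction caused by noise and finite steps, as in [19]. Equation (B.6) is a high-dimensional form of the drift along the interpolation manifold found in [20, 21]. Lemma B.1 is in the spirit of [22]. Replacing high-dimensional kernels by linear ones, and the resulting ridge penalty, are familiar from [23, 24].

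## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

**Network and Kernels.** For $W\in\mathbb R^{h\times d}$, $v\in\mathbb R^h$, inputs $X=[x_1,\dots,x_n]$ and labels $y\in\mathbb R^n$, let
$$f_\theta(x)=\frac1{\sqrt h}v^\top\sigma\Big(\frac{Wx}{\sqrt d}\Big),\qquad \mathcal L=\frac1{2n}\|y-f_\theta(X)\|^2,\qquad q=\frac{\|v\|^2}{h}.$$
With $\tilde X=X/\sqrt d$, $S=\tilde X^\top\tilde X$ and $Z=W\tilde X$, the kernels are
$$K^{\rm CK}=\tfrac1h\sigma(Z)^\top\sigma(Z),\qquad K^{\rm NTK}=K^{\rm CK}+S\odot\tfrac1h\sigma'(Z)^\top{\rm diag}(v)^2\sigma'(Z).$$

**Training Process.** Fix a batch size $m$. At step $k$, draw a batch $\mathcal B_k$ of $m$ independent uniform indices, let $\mathcal L^{(k)}=\frac12\sum_{j\in\mathcal B_k}(y_j-f_\theta(x_j))^2$, and update
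$$W_{k+1}=W_k-\eta_k\nabla_W\mathcal L^{(k)},\qquad v_{k+1}=v_k-\delta\eta_k\nabla_v\mathcal L^{(k)},\qquad \eta_k=\min\Big\{\eta,\frac{\omega}{\sqrt{\mathcal L(\theta_k)}}\Big\}.$$
Thus $\eta$ is the learning rate per sample, and $\delta\in(0,1]$ is the relative rate of the second layer. The choice $\omega=\infty$ gives a constant learning rate. A finite $\omega$ gives a warm-up, in which the rate rises to $\eta$ as the loss falls. Time is measured in epochs, $t=km/n$, and $T$ always denotes an arbitrary fixed horizon.

**Convergence.** A run is *$R$-bounded* on $[0,t]$ if $q+\|K^{\rm CK}\|\le R$ there. We say that SGD *converges* if there is a constant $C$ such that, for every $T$, w.h.p. the run is $C$-bounded on $[0,T]$ and $\int_0^T\mathcal L\,dt\le C$. The loss then falls below any tolerance $\epsilon_0$ within $C/\epsilon_0$ epochs, independently of $n$.

## 4 Student–Teacher Setting for Linear-width NNs

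The following assumptions hold throughout, with $g\sim\mathcal N(0,1)$.

**Assumption 4.1 (LWR).** $n/d\to\gamma_1$ and $h/d\to\gamma_2$, with $\gamma_1,\gamma_2\in(0,\infty)$. The entries of $W_0$ and $v_0$ are independent standard Gaussians.

**Assumption 4.2 (Activation).** $\sigma$ is odd, nonlinear and $C^2$, with $\sigma',\sigma''$ bounded and $\mu:=\mathbb E\sigma'(g)\ne0$.

**Assumption 4.3 (Data).** The $x_j\sim\mathcal N(0,I_d)$ are independent, and $y_j=\sigma^*(\beta^\top x_j)+\varepsilon_j$ with $\|\beta\|=1$ and independent noise $\varepsilon_j\sim\mathcal N(0,\sigma_\varepsilon^2)$. The link $\sigma^*$ is Lipschitz and $\mu_*:=\mathbb E[g\sigma^*(g)]\neq0$.

These assumptions allow the tanh student and the softplus link used in [1]. Set
$$b_\sigma=\mathbb E\sigma(g)^2,\quad c_\sigma=\mathbb E\sigma'(g)^2,\quad \nu_0=b_\sigma-\mu^2,\quad \nu=c_\sigma-\mu^2,\quad \lambda=\nu/\mu^2,\quad H=\mu^2S+\nu I.$$
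The Hermite expansion of $\sigma$ gives $\nu\ge3\nu_0>0$. The test error is $\mathcal R=\mathbb E_x(f_\theta(x)-\sigma^*(\beta^\top x))^2$.

Our formulas involve the ridge estimator $\hat\beta=\tilde X(S+\lambda)^{-1}y/\sqrt d$. Let $\pi$ be the Marchenko–Pastur limit of the spectrum of $\hat\Sigma=\tilde X\tilde X^\top$, and let $s_*^2=\mathbb Ey_1^2-\mu_*^2$. Define
$$\kappa_1=\int\frac{\mu_*x}{x+\lambda}d\pi,\qquad \kappa_2=\int\frac{\mu_*^2x^2+s_*^2x}{(x+\lambda)^2}d\pi,\qquad \kappa_0=\int\frac{\mu^2\lambda^2+\nu_0x}{(x+\lambda)^2}d\pi .$$
By Lemma C.1, $\langle\hat\beta,\beta\rangle\to\kappa_1$ and $\|\hat\beta\|^2\to\kappa_2$. The ridge estimator therefore has limiting test error $\mathcal R_{\rm ridge}=\kappa_2-2\mu_*\kappa_1+\mathbb E\sigma^*(g)^2$.

## 5 Spectral Behaviors at Different Learning Rates

### 5.1 Bulk Distributions and Test Error

Let $\beta_\theta=\mu W^\top v/\sqrt{hd}$, which is asymptotically the linear part of the network.

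**Proposition 5.1 (Bulk).** *Fix $\eta,\omega,\delta,R$. The following hold up to errors vanishing in probability, uniformly over times $t\le T$ up to which the run is $R$-bounded. The empirical spectral distributions of $W^\top W/d$, $K^{\rm CK}$ and $K^{\rm NTK}$ agree in Lévy distance with those of $W_0^\top W_0/d$, $K_0^{\rm CK}$ and $K_0^{\rm CK}+qH$. Moreover,*
$$\mathcal R=\|\beta_\theta-\mu_*\beta\|^2+\nu_0q+\mathbb E\sigma^*(g)^2-\mu_*^2.\tag{5.1}$$

The scalar $q$ thus controls the NTK bulk. It also controls stability. The kernel that drives SGD has diagonal entries close to $\delta b_\sigma+c_\sigma q$, so stability requires
$$q\le q_*(\eta):=\frac{2/\eta-\delta b_\sigma}{c_\sigma}.$$
If $q$ must be small while $\beta_\theta$ stays of order one, then $W^\top W/d$ must have an eigenvalue of order at least $1/q$. The next results make this precise.

### 5.2 Exact Transition of the Spike

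Let $(\lambda_i,u_i)$ be the eigenpairs of $W^\top W/d$, in decreasing order. Let $\chi$ be the probability measure with mass $\langle u_i,\beta\rangle^2$ at $\lambda_i$. A teacher-aligned outlier is mass of $\chi$ above the bulk edge $E_+=(1+\sqrt{\gamma_2})^2$.

**Theorem 5.2 (BBP transition in the learning rate).** *Let $\omega=\infty$ and $\eta\in(0,4/c_\sigma)$ with $\eta\ne2/c_\sigma$. Define*
$$\bar q=\min\Big\{1,\frac4{c_\sigma\eta}-1\Big\},\qquad \ell=\frac{\kappa_2/\bar q+\kappa_0}{\mu^2}-1 .$$
*For every $\epsilon>0$ there are $\delta_0,\epsilon_0>0$ such that, for each $\delta\le\delta_0$, SGD converges, and w.h.p. every iterate in $[0,T]$ with $\mathcal L\le\epsilon_0$ satisfies*
$$|q-\bar q|\le\epsilon,\qquad \big|\mathcal R-\mathcal R_{\rm ridge}-\bar q(\kappa_0+\nu_0)\big|\le\epsilon,\qquad d_{\text{Lévy}}(\chi,\chi_\eta)\le\epsilon .$$
*The deterministic measure $\chi_\eta$ is given in (C.7). If $\ell\le\sqrt{\gamma_2}$, it has no mass above $E_+$. If $\ell>\sqrt{\gamma_2}$, its part above $E_+$ is one atom, with*
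$$\text{location}\ \ (1+\ell)\Big(1+\frac{\gamma_2}{\ell}\Big)\qquad\text{and}\qquad\text{mass}\ \ \frac{\kappa_1^2}{\kappa_2+\bar q\kappa_0}\Big(1-\frac{\gamma_2}{\ell^2}\Big).$$

Solving $\ell=\sqrt{\gamma_2}$ gives the threshold.

**Corollary 5.3 (Critical learning rate).** *In the setting of Theorem 5.2, suppose $\kappa_0+\kappa_2<\mu^2(1+\sqrt{\gamma_2})$. Then $\chi_\eta$ has an outlier above $E_+$ if and only if*
$$\eta>\eta_{\rm BBP}:=\frac4{c_\sigma}\Big(1+\frac{\kappa_2}{\mu^2(1+\sqrt{\gamma_2})-\kappa_0}\Big)^{-1}\in\Big(\frac2{c_\sigma},\frac4{c_\sigma}\Big).$$
*If $\kappa_0+\kappa_2>\mu^2(1+\sqrt{\gamma_2})$, the outlier is present at arbitrarily small learning rates.*

In the first case there are two distinct transitions. At $2/c_\sigma$ the loss begins to catapult, the NTK bulk begins to shrink, and the test error begins to fall. Its improvement over small learning rates is $(1-\bar q)(\kappa_0+\nu_0)$. The aligned outlier detaches only later, at $\eta_{\rm BBP}$, and it diverges as $\eta\uparrow4/c_\sigma$.

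### 5.3 The Largest Learning Rate

We now take $\delta=1$, as in the experiments of [1]. The initialization is unstable when $q_*<1$, that is, when $\eta>2/(b_\sigma+c_\sigma)$.

**Theorem 5.4 (Sharp range of convergence).** *Let $\delta=1$.*

*(a) Let $\omega=\infty$ and $\eta<2/b_\sigma$. There is $\gamma^*$ such that SGD converges whenever $\gamma_2\ge\gamma^*$.*

*(b) Fix any $\gamma_2,\eta,\omega,R$. There is $C_R$ such that, for all small $\epsilon_0$, w.h.p. every time $t\le T$ with $\mathcal L\le\epsilon_0$, up to which the run is $R$-bounded, satisfies*
$$1/C_R\le q\le q_*+C_R\sqrt{\epsilon_0}.$$
*In particular, SGD does not converge for $\eta\ge2/b_\sigma$. If $q_*>0$ is below a constant independent of $R$ and $\eta$, then at such times*
$$\frac{y^\top K^{\rm CK}y}{\|y\|^2}\ge\frac{\|y\|^2}{2hq_*},\qquad \frac{\|W\beta\|^2}{d}\ge\frac{\kappa_1^2}{2\mu^2q_*}.$$

Since $c_\sigma>b_\sigma$, the limit $2/b_\sigma$ is more than twice the stability threshold at initialization.

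### 5.4 Spikes of Weight and Kernel Matrices

By Theorem 5.4(b), every successful run near $2/b_\sigma$ has aligned outliers. With a warm-up, runs succeed at a width that does not depend on $\eta$, and the outliers can be identified.

**Theorem 5.5 (Diverging spikes).** *Let $\delta=1$ and $\gamma_2\ge\min\{\gamma_1,(\gamma_1+2)/3\}$. For every $\eta<2/b_\sigma$ and all sufficiently small $\omega$, SGD converges.*

*Moreover, there is $C$, independent of $\eta$ and $\omega$, with the following property. If $q_*\le1/C$, and $\omega$ and then $\epsilon_0$ are small enough, then w.h.p. every iterate in $[0,T]$ with $\mathcal L\le\epsilon_0$ satisfies $|q-q_*|\le3\sqrt\omega$ and*
$$\Big\|K^{\rm CK}-\frac{yy^\top}{hq_*}\Big\|\le C,\qquad \Big\|\frac{W^\top W}{d}-\frac{\hat\beta\hat\beta^\top}{\mu^2q_*}\Big\|\le\frac C{\sqrt{q_*}},\qquad \lambda_2\le C,\qquad |\mathcal R-\mathcal R_{\rm ridge}|\le C\sqrt{q_*}.$$

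Hence, as $\eta\uparrow2/b_\sigma$, exactly one eigenvalue of each of these two matrices diverges. The top eigenvector of the CK approaches $y/\|y\|$, and $\langle u_1,\beta\rangle^2$ approaches $\kappa_1^2/\kappa_2$. The width condition holds for the ratios $\gamma_1=2$, $\gamma_2=1.5$ in Table 1 of [1].

## 6 Discussions and Future Directions

The outlier, its alignment and the shrinking NTK bulk observed in [1] have one cause, the contraction of the second layer. The outlier does not indicate that a nonlinear feature has been learned, since by (5.1) the network never beats the best linear predictor. In Theorem 5.2, the whole gain in test error comes from forgetting the initialization.

**Limitations.** The closed formulas take $\delta\to0$ after $n\to\infty$. They do not exclude further outliers orthogonal to $\beta$, and they do not cover $\eta\ge4/c_\sigma$. For $\delta=1$ and a constant rate, our width threshold $\gamma^*$ depends on $\eta$. At moderate widths the spikes of Theorem 5.4(b) are therefore conditional on reaching small loss, and removing the warm-up from Theorem 5.5 remains open. All results take $n\to\infty$ at a fixed, arbitrarily large number of epochs.

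## References

1. Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. arXiv:2211.06506.
2. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
3. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
4. J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS 2022.
5. H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
6. Z. Wang, D. Wu, Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. COLT 2024.
7. C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.
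8. C. Park, D. Bocchi, F. D'Amico, B. Lucini, G. Aarts. Spectral phase transitions and trainability in neural network learning dynamics. arXiv:2606.28486.
9. F. Coeurdoux, G. Ferré, J.-P. Bouchaud. Random matrix theory of early-stopped gradient flow: a transient BBP scenario. arXiv:2604.18450.
10. S. Demir, Z. Dogan. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908.
11. A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
12. L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.
13. D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.
14. L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Catapults in SGD. arXiv:2306.04815.
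15. B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
16. C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large. COLT 2021.
17. A. Agarwala, J. Pennington. High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261.
18. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.
19. D. Kunin et al. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR 2021.
20. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.
21. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR 2022.
22. G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD. NeurIPS 2022.
23. W. Hu, L. Xiao, B. Adlam, J. Pennington. The surprising simplicity of the early-time learning dynamics of neural networks. arXiv:2006.14599.
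24. A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.
25. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
26. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

## Appendix A. Reduction to a Bilinear Model

Write $b=\delta b_\sigma$ and $c=c_\sigma$. Rescale the network as
$$a^\circ=v/\sqrt h,\qquad U^\circ=\sqrt{\delta/h}\,W,\qquad \bar y=\sqrt{\delta/h}\,y,\qquad \mathsf F(U)=\sqrt{\delta/h}\,\sigma\big(\sqrt{h/\delta}\,U\tilde X\big),$$
and let $r^\circ=\bar y-\mathsf F(U^\circ)^\top a^\circ$. Put $\eta(r)=\min\{\eta,\omega\sqrt{2\delta n/h}/\|r\|\}$. The map $r\mapsto\eta(r)r$ is $\eta$-Lipschitz. With $\zeta_k^\circ=\eta(r_k^\circ)\sum_{j\in\mathcal B_k}r^\circ_{k,j}e_j$, SGD reads
$$a^\circ_{k+1}=a^\circ_k+\mathsf F(U_k^\circ)\zeta_k^\circ,\qquad U^\circ_{k+1}=U_k^\circ+\big[(a_k^\circ\zeta_k^{\circ\top})\odot\sigma'(Z_k)\big]\tilde X^\top .$$
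The *bilinear model* uses the same batches and starts from $a_0=a_0^\circ$, $F_0=\mathsf F(U_0^\circ)$, $M_0=0$:
$$a_{k+1}=a_k+F_k\zeta_k,\qquad M_{k+1}=M_k+a_k\zeta_k^\top,\qquad F_k=F_0+M_kH,\qquad r_k=\bar y-F_k^\top a_k .$$
Here $\zeta_k$ is formed from $r_k$ as above. Let $\Sigma=\sigma'(Z_0)$ and $U(M)=U_0^\circ+(M\odot\Sigma)\tilde X^\top$. Let $\varrho$ be the first $k$ with $k\ge nT/m$ or $\|a_k\|+\|F_k\|>R$. Constants in this appendix may depend on all fixed parameters.

**Proposition A.1.** *Uniformly over $k\le\varrho$, we have $\|M\|_F=O_{\mathbb P}(1)$ and, in probability,*
$$\|a^\circ-a\|+\|U^\circ-U(M)\|_F+\|\mathsf F(U^\circ)-F\|+\|U^\circ-U_0^\circ-\mu M\tilde X^\top\|\to0 .$$

Since this includes $k=\varrho$, the network and the bilinear model stay bounded together, after adjusting $R$.

### A.1 Estimates at Initialization

Let $C_0$ be a large constant. Let $\mathcal T_p$ consist of the vectors obtained from a coordinate vector of $\mathbb R^n$ or $\mathbb R^h$ by applying at most $p$ of the matrices $F_0/C_0$, $F_0^\top/C_0$, $S/C_0$. Put $p_n=\lceil\log n\rceil$, $\epsilon_*=n^{-1/2}\log^3n$ and $\Phi=\mu^2S+\nu_0I$.

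**Lemma A.2.** *Let $z=\tilde X^\top w$ with $w\sim\mathcal N(0,I_d)$. W.h.p.:*

*(i) $\|\tilde X\|\le C$, $\|S-I\|_{\max}\le C\sqrt{\log n/n}$, and, up to $o(1)$ in operator norm,*
$$\mathbb E_w\sigma(z)\sigma(z)^\top=\Phi,\qquad S\odot\mathbb E_w\sigma'(z)\sigma'(z)^\top=H,\qquad \mathbb E_w\sigma(z)w^\top=\mu\tilde X^\top.$$

*(ii) $\|K_0^{\rm CK}-\Phi\|\le C(\sqrt{n/h}+n/h)$ with $C$ independent of $\gamma_2$. The diagonal entries of $K_0^{\rm CK}$ are uniformly $b_\sigma+o(1)$.*

*(iii) $|\langle e,a_0\rangle|\le\epsilon_*$ and $|\langle e,\bar y\rangle|\le\epsilon_*$ for all $e\in\mathcal T_{p_n}$ of the matching dimension.*

*Proof.* (i) The bounds on $\tilde X$ and $S$ are standard. They give $\mu_j:=\mathbb E_w\sigma'(z_j)=\mu+O(\sqrt{\log n/n})$. As $\sigma$ is odd, Hermite expansion gives, for $j\ne l$,
$$\mathbb E_w\sigma(z_j)\sigma(z_l)=\mu_j\mu_lS_{jl}+O(|S_{jl}|^3),\qquad \mathbb E_w\sigma'(z_j)\sigma'(z_l)=\mu_j\mu_l+O(S_{jl}^2).$$
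Off-diagonal entries of size $O(|S_{jl}|^3)$ contribute $o(1)$ in operator norm, and the diagonals converge uniformly. The third identity follows from Gaussian integration by parts.

(ii) Given $X$, the rows of $\sigma(Z_0)$ are independent centered Lipschitz functions of Gaussians, hence sub-Gaussian. For $h$ such rows, the sample covariance is w.h.p. within $C(\sqrt{n/h}+n/h)$ of its mean, where $C$ depends only on the sub-Gaussian norm [25, Remark 5.40]. Bernstein's inequality handles the diagonal.

(iii) The vector $a_0$ is Gaussian and independent of $\mathcal T_{p_n}$, which has polynomially many elements of norm at most one. This gives the first bound.

For the second, let $A$ be a product of at most $p_n$ of the three matrices. Consider the event that $\|S\|,\|W_0\|/\sqrt d,\|F_0\|,\|\bar y\|\le C_0$. On it, $A\bar y$ is a $Cp_n/\sqrt n$-Lipschitz function of the underlying standard Gaussians. By Gaussian isoperimetry, each coordinate is within $C\log^2n/\sqrt n$ of its median on this event, outside probability $Ce^{-\log^2n/C}$. The coordinates are exchangeable, so they share a median. Since $\|A\bar y\|\le C_0$, this median is $O(\log^2n/\sqrt n)$. A union bound finishes the proof. ∎

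### A.2 Delocalization Along the Trajectory

Let $g_{l,j}$ take values in a Hilbert space and be determined before $\mathcal B_l$ is drawn. For $\alpha\ge2$ and sums over $O(n)$ steps,
$$\mathbb E\max_k\Big\|\sum_{l<k}\sum_{j\in\mathcal B_l}g_{l,j}\Big\|^\alpha\le\frac Cn\sum_l\mathbb E\Big[\Big\|\sum_{j=1}^ng_{l,j}\Big\|^\alpha+\Big(\sum_{j=1}^n\|g_{l,j}\|^2\Big)^{\alpha/2}\Big].\tag{A.1}$$
To see this, apply Jensen's inequality to the conditional means $\frac mn\sum_jg_{l,j}$. For the remaining martingale differences $d_l$, use the Burkholder–Rosenthal bound $C\mathbb E(\sum_l\mathbb E_l\|d_l\|^2)^{\alpha/2}+C\sum_l\mathbb E\|d_l\|^\alpha$ [26]. Then use Jensen again and $\sum_j\|g_{l,j}\|^\alpha\le(\sum_j\|g_{l,j}\|^2)^{\alpha/2}$.

Let $\xi_k=\sum_{l<k}\zeta_l$. Define $N_e=|\langle e,a\rangle|+\|M^\top e\|$ for $e\in\mathbb R^h$, and $N_e=|\langle e,\xi\rangle|+\|Me\|$ for $e\in\mathbb R^n$.

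**Lemma A.3.** *W.h.p., for all $k\le\varrho$, we have $\|r_k\|_\infty\le n^{-0.49}$ and $N_e(k)\le n^{-0.49}$ for all $e\in\mathcal T_1$.*

*Proof.* Condition on an initialization satisfying Lemma A.2 and stop at $\varrho$. Fix $\alpha\ge2$ and let $\epsilon_p(k)=\max_{e\in\mathcal T_p}\|N_e(k)\|_{L^\alpha}$. For $e\in\mathcal T_p\cap\mathbb R^n$, the identity $\langle e,r\rangle=\langle e,\bar y\rangle-\langle F_0e,a\rangle-\langle MHe,a\rangle$ and Minkowski's inequality give
$$\|\langle e,r\rangle\|_{L^\alpha}\le C(\epsilon_*+\epsilon_{p+1}),\qquad \big\|\,\|e\odot r\|\,\big\|_{L^\alpha}\le\max_j\|r_j\|_{L^\alpha}\le C(\epsilon_*+\epsilon_1).$$
Apply (A.1) to $\langle e,a\rangle$, $M^\top e$, $\langle e,\xi\rangle$ and $Me$. Up to the factor $\eta(r)$, the corresponding $g_j$ are
$$(F_0^\top e+HM^\top e)_j\,r_j,\qquad \langle e,a\rangle r_je_j,\qquad \langle e,e_j\rangle r_j,\qquad \langle e,e_j\rangle r_j\,a .$$
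Since $\|a\|$ and $\|r\|$ are bounded, we obtain, for $p+2\le p_n$,
$$\epsilon_p(k)^\alpha\le C\epsilon_*^\alpha+\frac Cn\sum_{l<k}\epsilon_{p+2}(l)^\alpha .$$
Iterate this $J=\lfloor p_n/2\rfloor-1$ times and use the trivial bound $N_e\le Cn$. This gives $\epsilon_1^\alpha\le C\epsilon_*^\alpha+(Cn)^\alpha C^J/J!$, and the last term is smaller than any power of $n$. Markov's inequality with large $\alpha$ and a union bound conclude. ∎

### A.3 Uniform Linearization of the Features

**Lemma A.4.** *Fix $J$ and $R'$. Let $\mathcal M$ be the set of $h\times n$ matrices with rank at most $J$, $\|M\|_F\le R'$ and $\|M\|_{\max},\|MS\|_{\max}\le n^{-0.9}$. Then, in probability,*
$$\sup_{M\in\mathcal M}\ \big(\|\mathsf F(U(M))-F_0-MH\|+\|M\odot\Sigma-\mu M\|\big)\to0 .$$

*Proof.* Condition on $X$. Both errors are $C$-Lipschitz in $M$ for the Frobenius norm. Covering the factors in the singular value decomposition shows that $\mathcal M$ has an $\epsilon$-net of size $e^{O(n)}$. Up to a factor 2, the operator norm is a maximum of $e^{O(n)}$ bilinear forms. It therefore suffices to fix $M$ and one bilinear form in unit vectors, and to show that deviations of size $\epsilon$ have probability $O(e^{-n^{1.1}})$. Lipschitz constants below refer to Frobenius norms.

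The change of preactivations is $\Delta=\sqrt{h/\delta}\,(M\odot\Sigma)S$. It is $Cn^{-0.4}$-Lipschitz in $W_0$, and
$$\mathbb E\Delta_{ij}=\sqrt{h/\delta}\,\Big[\mu(MS)_{ij}+\sum_lM_{il}(\mu_l-\mu)S_{lj}\Big]=O(n^{-0.4}\sqrt{\log n}).$$
Hence $\mathbb E\Delta_{ij}^2\le Cn^{-0.8}\log n$. Taylor's formula gives
$$\big\|\mathbb E[\mathsf F(U(M))-F_0]-M\big(S\odot\mathbb E_w\sigma'(z)\sigma'(z)^\top\big)\big\|_F\le Cn^{1/2-0.8}\log n .$$
By Lemma A.2(i), the mean of the first error is $o(1)$.

Let $\bar\Delta$ be $\Delta$ clipped entrywise at $\pm n^{-0.1}$. Replacing $\Delta$ by $\bar\Delta$ changes the features by at most $Cn^{-1/2}\|\Delta-\bar\Delta\|_F$. This quantity has mean $o(1)$ and is $Cn^{-0.9}$-Lipschitz in $W_0$. The matrix $\sqrt{\delta/h}\,[\sigma(Z_0+\bar\Delta)-\sigma(Z_0)]$ is $Cn^{-0.6}$-Lipschitz in $W_0$, because $\sigma''$ is bounded. Gaussian concentration now bounds the deviation probability by $C\exp(-\epsilon^2n^{1.2}/C)$.

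Finally, $M\odot\Sigma$ is $Cn^{-0.9}$-Lipschitz in $W_0$ with mean $\mu M+o(1)$, so the same argument handles the second error. ∎

*Proof of Proposition A.1.* Inequality (A.1) gives $\mathbb E\max_{k\le\varrho}\|M_k\|_F^2\le C$. Divide time into $J$ equal blocks, and let $[l]$ be the start of the block containing $l$. Set $M_k^J=\sum_{l<k}a_{[l]}\zeta_l^\top$. By (A.1), $\mathbb E\|a_l-a_{[l]}\|^2\le C/J$ for the stopped process, and then $\mathbb E\max_k\|M_k-M_k^J\|_F^2\le C/J$.

The matrix $M_k^J$ has rank at most $J$. By Lemma A.3, the entries of $M_k^J$ and $M_k^JS$ are $O(Jn^{-0.98})$. Letting $n\to\infty$ and then $J,R'\to\infty$ in Lemma A.4 shows that both of its errors, evaluated at $M_k$, are w.h.p. at most some deterministic $\epsilon_n\to0$ for all $k\le\varrho$.

Let $D=\|a^\circ-a\|+\|U^\circ-U(M)\|_F$. Stop also when $D>1$, when $\|M\|_F>R'$, or when the bound $\epsilon_n$ or Lemma A.3 fails. Before that time,
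$$\|\mathsf F(U^\circ)-F\|+\|r^\circ-r\|\le C(D+\epsilon_n),\qquad \|Z-Z_0\|_F\le C\sqrt n .$$
For the increments of $a^\circ-a$, both norms on the right of (A.1) are at most $C(D+\epsilon_n)$. For those of $U^\circ-U(M)$, both are at most a constant times
$$\big\|(\eta(r^\circ)a^\circ r^{\circ\top})\odot\sigma'(Z)-(\eta(r)ar^\top)\odot\Sigma\big\|_F\le C(D+\epsilon_n)+C\|a\|_\infty\|r\|_\infty\|Z-Z_0\|_F .$$
The last term is $O(n^{-0.48})$. So (A.1) with $\alpha=2$ and Gronwall's inequality give $\mathbb E\max D^2\to0$. Letting $R'\to\infty$ removes the extra stopping. ∎

### A.4 Proof of Proposition 5.1

By Proposition A.1, $\|W-W_0\|_F=O_{\mathbb P}(\sqrt n)$. So $W^\top W/d$ and $K^{\rm CK}$ change by $O_{\mathbb P}(1)$ in Frobenius norm, and the Hoffman–Wielandt inequality applies.

For the NTK, replacing $a^\circ$ by $a$ costs $o(1)$ in operator norm. The matrices $\sigma'(Z)-\mu\mathbf 1\mathbf 1^\top$ and $\sigma'(Z)^{\odot2}-c\mathbf 1\mathbf 1^\top$ have norm $O_{\mathbb P}(\sqrt{n\log n})$. This holds at initialization by the sub-Gaussian bound in Lemma A.2, and afterwards because $\|Z-Z_0\|_F=O_{\mathbb P}(\sqrt n)$. Let $G=\sigma'(Z)^\top{\rm diag}(a)^2\sigma'(Z)$. Lemma A.3 gives
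$$\big\|G-\mu^2\|a\|^2\mathbf 1\mathbf 1^\top\big\|_F\le n^{0.53},\qquad \sum_j\big(G_{jj}-c\|a\|^2\big)^2\le n^{0.1}.$$
With Lemma A.2(i) this yields $\|S\odot G-qH\|_F=o_{\mathbb P}(\sqrt n)$, which suffices.

For (5.1), replace $W$ by $\sqrt{h/\delta}\,U(M)$, which changes $f_\theta$ by $o(1)$ in $L^2$. By Lemma A.3, each row $w_i$ of this matrix is within $Cn^{0.01}$ of its initial value. So the vectors $w_i/\sqrt d$ have norms $1+o(1)$, and their inner products with each other and with $\beta$ are $O(n^{-0.49})$. Write
$$\sigma(w_i^\top x/\sqrt d)=(\mu+o(1))\,w_i^\top x/\sqrt d+\phi_i(x),$$
where $\phi_i$ has Hermite degrees at least three. Then $\|\phi_i\|_{L^2}^2=\nu_0+o(1)$. The inner products of $\phi_i$ with $\phi_j$ for $j\neq i$, and with the teacher, are $O(n^{-1.47})$. Expanding the square gives (5.1). ∎

We record one consequence. Since $HM^\top a=\bar y-r-F_0^\top a$ and $\mu^2\tilde XH^{-1}=(\hat\Sigma+\lambda)^{-1}\tilde X$, Proposition A.1 gives
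$$\beta_\theta=\hat\beta+\Psi a+O(\sqrt{\mathcal L})+o(1),\qquad \Psi=d^{-1/2}(\hat\Sigma+\lambda)^{-1}\big(\mu\lambda W_0^\top-\tilde X\sigma_\perp(Z_0)^\top\big),\tag{A.2}$$
where $\sigma_\perp(x)=\sigma(x)-\mu x$. Both $\|\Psi\|$ and the implied constant are bounded independently of $R,\eta,\delta$.

## Appendix B. Evolution Equations

From now on we work in the bilinear model, with
$$q=\|a\|^2,\quad f=F^\top a,\quad K=F^\top F+qH,\quad P=FH^{-1}F^\top,\quad Y=\bar y^\top H^{-1}\bar y,\quad d\tau=\eta_t^2\|r\|^2dt,$$
where $\eta_t=\eta(r_t)$. The clock $\tau$ measures accumulated minibatch noise. Lemmas A.2 and A.3 give $H_{jj}=c+o(1)$ and $\|Fe_j\|^2=b+o(1)$ uniformly in $j$.

**Lemma B.1.** *Let $\varphi$ be a real function of $(a,F)$, possibly depending on the data and the initialization. Suppose that, on a set of states,*
$$\varphi(a+F\zeta,F+a\zeta^\top H)=\varphi(a,F)+\langle g,\zeta\rangle+\zeta^\top A\zeta+O(\|\zeta\|^3)$$
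*for small $\zeta$, with $\|g\|$, $\|A\|$ and the remainder bounded uniformly. Then*
$$d\varphi=\eta_t\langle g,r\rangle dt+\eta_t^2\sum_jA_{jj}r_j^2\,dt\tag{B.1}$$
*holds in integrated form on all intervals before $\varrho$ spent in that set, with a uniform error $o_{\mathbb P}(1)$. Any part of $A$ with bounded Frobenius norm may be dropped.*

*Proof.* Stop when Lemma A.3 fails. Then $\|\zeta\|\le Cn^{-0.49}$, so the cubic terms sum to $o(1)$. Conditionally on the past,
$$\mathbb E\zeta=\tfrac mn\eta_tr,\qquad \mathbb E\zeta\zeta^\top=\tfrac mn\eta_t^2\,{\rm diag}(r)^2+\tfrac{m(m-1)}{n^2}\eta_t^2\,rr^\top .$$
This gives the drift. The linear and quadratic terms have conditional variance $O(n^{-1.9})$, so their martingale parts vanish by Doob's inequality. Finally, $|\sum_jA_{jj}r_j^2|\le\|A\|_F\|r\|_\infty\|r\|$. ∎

Below we omit these $o_{\mathbb P}(1)$ errors, as well as the $o(1)$ overshoots at stopping times. This is legitimate because all other parameters are fixed before $n\to\infty$, and each equation is used on boundedly many intervals or through Gronwall's inequality.

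**Lemma B.2.** *In operator norm,*
$$P_t=P_0-a_0a_0^\top+a_ta_t^\top+c\int_0^taa^\top d\tau.\tag{B.2}$$
*Also, with the inequality valid where $\|r\|$ is bounded away from zero,*
$$dq=2\eta_t\langle\bar y,r\rangle dt-\Big(\frac2{\eta_t}-b\Big)d\tau,\qquad d\|r\|\le-\eta_t\big(\nu q-\eta_t\|K\|^2\big)\|r\|\,dt.\tag{B.3}$$
*Let $V=r^\top K^{-1}r$. There are functions $Q=q+O(\|\bar y\|\|r\|)$ and $\tilde q=q+O(\|r\|)$ of the state such that*
$$dV=\big(b+cq-2/\eta_t+O(\|r\|)\big)d\tau,\tag{B.4}$$
$$dQ=\big(b-2/\eta_t+O(\|\bar y\|)\big)d\tau,\tag{B.5}$$
$$-O(1)\,d\tau\le d\tilde q\le-\Big(\frac{cq^3}{q^2+Y}-O(\|r\|)\Big)d\tau.\tag{B.6}$$
*The implied constants depend only on $\sigma$ and on upper bounds for $\|a\|,\|F\|,\|H\|,\|\bar y\|,\|K^{-1}\|,1/\eta_t$, and in (B.6) also for $1/q$.*

*Proof.* One step changes $P-aa^\top$ by exactly $(\zeta^\top H\zeta)aa^\top-F\zeta\zeta^\top F^\top$. As in Lemma B.1, the martingale part vanishes in Frobenius norm. The conditional mean of the first term gives the integral in (B.2). That of the second has operator norm $O(n^{-1.9})$. This proves (B.2).

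A step $\zeta$ also maps
$$q\mapsto q+2\langle f,\zeta\rangle+\|F\zeta\|^2,\qquad r\mapsto r-K\zeta-\langle f,\zeta\rangle H\zeta,\qquad K\mapsto K+K_1(\zeta)+O(\|\zeta\|^2),$$
where $K_1(\zeta)=f\zeta^\top H+H\zeta f^\top+2\langle f,\zeta\rangle H$. Lemma B.1 and $K\succeq\nu qI$ give (B.3). For $V$, the linear term is $-2\langle r,\zeta\rangle+O(\|r\|^2\|\zeta\|)$ and the quadratic term is $\zeta^\top K\zeta+O(\|r\|\|\zeta\|^2)$. This gives (B.4).

Let $p=K^{-1}\bar y$ and $Q=q+2\langle p,r\rangle$. The linear term of $\langle p,r\rangle$ is $-\langle\bar y,\zeta\rangle-p^\top K_1(\zeta)K^{-1}r$. Up to forms of bounded rank, its quadratic term is $\langle p,f\rangle\zeta^\top H\zeta+O(\|p\|\|r\|\|\zeta\|^2)$. Therefore
$$dQ=\big(b+2c\langle p,f\rangle+O(\|p\|\|r\|)\big)d\tau-2\eta_t\big(\|r\|^2+p^\top K_1(r)K^{-1}r\big)dt,\tag{B.7}$$
which implies (B.5).

For (B.6), let $\psi=\langle p,\bar y\rangle$. Replacing $f$ by $\bar y$ in $K_1$, the last bracket in (B.7) equals
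$$r^\top(I+\psi HK^{-1}+N)r+O(\|r\|^3),\qquad N=Hpp^\top+2\bar yp^\top HK^{-1}.$$
Define
$$\Gamma=K^{-1}+\psi K^{-1}HK^{-1}+\int_0^\infty e^{-xK}(N+N^\top)e^{-xK}dx .$$
This is a smooth function of the state, and $K\Gamma+\Gamma K$ is twice the symmetric part of $I+\psi HK^{-1}+N$. Moreover, $K\Gamma K-K-\psi H$ has bounded Frobenius norm. Hence
$$d(r^\top\Gamma r)=-2\eta_t\,r^\top(I+\psi HK^{-1}+N)r\,dt+\big(b+cq+c\psi+O(\|r\|)\big)d\tau .$$
So $\tilde q=Q-r^\top\Gamma r$ satisfies $d\tilde q=-(c(q-\psi)+O(\|r\|))d\tau$. Finally, Cauchy–Schwarz gives $K\succeq qH+ff^\top/q$. The Sherman–Morrison formula then gives $\psi\le qY/(q^2+Y)+O(\|r\|)$, and (B.6) follows. ∎

By (B.2), bounds on $q$ and $\tau$ imply a bound on $\|F\|$. To prove convergence it therefore suffices to bound $q$ and $\tau$ independently of $T$ and $R$. Indeed, for large $R$ the norm constraint in $\varrho$ is then never reached, $\eta_t$ is bounded below, and $\int\mathcal L\,dt\le C\tau$.

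## Appendix C. Proofs of the Theorems in Section 5

### C.1 Proof of Theorem 5.4

(a) Constants here do not depend on $\gamma_2$. For large $\gamma_2$, Lemma A.2(ii) gives $\frac{\nu_0}2I\preceq F_0^\top F_0\preceq CI$. The projection of $a_0$ onto the range of $F_0$ has squared norm $n/h+o(1)$. So $P_0-a_0a_0^\top\succeq I/C$ as a quadratic form on this $n$-dimensional space, and by (B.2) the same holds for $P_t$. The nonzero eigenvalues of $P_t$ are those of $H^{-1/2}F^\top FH^{-1/2}$. Hence $K\succeq I/C$ at all times.

Let $\vartheta=2/\eta-b>0$. As long as $q\le2$ and $\tau\le2/\vartheta$, equation (B.5) gives $q+\vartheta\tau=1+O(\|\bar y\|)$. Since $\|\bar y\|=O(\sqrt{n/h})$, neither bound is reached when $\gamma_2$ is large.

(b) Suppose $\|r_t\|\le\epsilon$, where $\epsilon\asymp\sqrt{\epsilon_0}$. Whenever $\|r\|\le\|\bar y\|/2$, we have $q\ge\|f\|^2/\|F\|^2\ge1/C_R$, and so $V\asymp\|r\|^2$. Also $\|r_0\|\ge\|\bar y\|-o(1)$, because $\langle\bar y,F_0^\top a_0\rangle\to0$.

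Choose $C_1$ large and let $t'<t$ be the last time with $\|r\|\ge C_1\epsilon$. Then $V_{t'}\ge V_t+\epsilon^2$. For small $\epsilon$, (B.6) shows that $\tilde q$ is nonincreasing on $[t',t]$, so $q\ge q_t-O(\epsilon)$ there. The learning rate equals $\eta$ on this interval, and (B.4) gives
$$-\epsilon^2\ge V_t-V_{t'}\ge\big(c(q_t-q_*)-O(\epsilon)\big)(\tau_t-\tau_{t'}).$$
Thus $q_t\le q_*+O(\epsilon)$. If $\eta\ge2/b_\sigma$, then $q_*\le0$, which contradicts $q_t\ge1/C_R$ for small $\epsilon$.

The last two bounds follow from (A.2), Lemma C.1 and the Cauchy–Schwarz inequalities
$$\|F\bar y\|^2\ge\frac{\langle f,\bar y\rangle^2}{q},\qquad \frac{\|W\beta\|^2}{d}\ge\frac{\langle\beta_\theta,\beta\rangle^2}{\mu^2q}.\qquad∎$$

### C.2 Proof of Theorem 5.5

Constants $C$ do not depend on $\eta$ or $\omega$. Constants in $O_\eta(\cdot)$ may depend on $\eta$ but not on $\omega$.

**Step 1: reaching a small residual.** By concentration, $a_0^\top P_0a_0={\rm tr}(H^{-1}\Phi)/h+o(1)$. The eigenvalues of $H^{-1}\Phi$ are at most $1-1/C$, and at least $n-d$ of them equal $\nu_0/\nu\le1/3$. The width condition therefore gives $a_0^\top P_0a_0\le1-2c_0$ for some $c_0>0$. Testing (B.2) against $a_0$ and using $P_t\succeq0$ yields
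$$q_t\ge2c_0-c\int_0^tq\,d\tau .$$
Let $Q_0$ be a constant chosen below. While $q\le Q_0$ and $\tau\le c_0/(cQ_0)$, we have $q\ge c_0$ and $\|K\|$ is bounded. Recall that $\eta_t\|r\|\le C\omega$. By (B.3), there is $C_2$ such that
$$d\|r\|\le-\tfrac12\nu c_0\,\eta_t\|r\|\,dt$$
until the first time $t_1$ with $\|r\|\le C_2\omega$. Hence $\int_0^{t_1}\eta_t\|r\|dt\le2\|r_0\|/(\nu c_0)$. It follows that $\tau\le C\omega$ up to $t_1$ and, by (B.3), that $q$ stays below a constant independent of $Q_0$. Take $Q_0$ larger than this constant. For small $\omega$, both restrictions then hold up to $t_1$.

**Step 2: drifting to the stability boundary.** Let $q_\flat=\min\{c_0,q_*\}$. Let $2c_1>0$ be a lower bound for $cq^3/(q^2+Y)$ on $q\ge q_\flat/2$. After $t_1$, consider the region
$$q_\flat/2\le q\le Q_0+1,\qquad \tau\le1+(Q_0+1)/c_1 .$$
There $\|K\|=O_\eta(1)$, so by (B.3) the residual decreases whenever it exceeds a sufficiently large multiple of $\omega$. Thus $\|r\|=O_\eta(\omega)$ and $1/\eta_t=O_\eta(1)$. For small $\omega$, (B.6) gives $d\tilde q\le-c_1d\tau$. So the upper bounds on $q$ and $\tau$ are never reached.

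Suppose $q$ reaches $q_\flat-\sqrt\omega$. From then on $q\le q_*-\sqrt\omega/2$. As $\eta_t\le\eta$, (B.4) gives $dV\le-\frac c4\sqrt\omega\,d\tau$. Since $0\le V=O_\eta(\omega^2)$, the clock $\tau$ advances by only $O_\eta(\omega^{3/2})$ more, and by (B.6) $q$ changes by $O_\eta(\omega)$. Hence $q\ge q_\flat-2\sqrt\omega$ always. The region is never left, and SGD converges.

If $q_*\le c_0$, this bound and Theorem 5.4(b) give $|q-q_*|\le3\sqrt\omega$ at iterates with sufficiently small loss.

**Step 3: only one direction grows.** Apply Lemma B.1 to $Y/\tilde q-\tilde q$. The extra quadratic term from the chain rule has rank one, so (B.6) gives
$$d(Y/\tilde q-\tilde q)\ge\big(cq-O_\eta(\omega)\big)d\tau .$$
For small $\omega$, the matrix $A=c\int_0^taa^\top d\tau\succeq0$ therefore satisfies ${\rm tr}A\le Y/q_t+C$. On the other hand, $a_t^\top P_ta_t=f^\top H^{-1}f=Y+O_\eta(\omega)$, so (B.2) gives $a_t^\top Aa_t/q_t\ge Y/q_t-C$.

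Let $\Pi$ project onto $a_t^\perp$. Subtracting the two bounds gives ${\rm tr}(\Pi A\Pi)\le C$. By (B.2), $\|\Pi F\|\le C$. Hence $\|\Pi M\|\le C$, and Proposition A.1 gives $\|\Pi W\|\le C\sqrt d$. Now
$$K^{\rm CK}=\frac{ff^\top}{q}+F^\top\Pi F,\qquad \frac{W^\top W}{d}=\frac{\beta_\theta\beta_\theta^\top}{\mu^2q}+\frac{W^\top\Pi W}{d}.$$
For small $\omega$ and $\epsilon_0$, we have $\|ff^\top/q-\bar y\bar y^\top/q_*\|\le1$. By (A.2), $\|\beta_\theta-\hat\beta\|\le C\sqrt{q_*}$. Together with (5.1), these give all four bounds. ∎

### C.3 A Random Matrix Lemma

In the rest of the paper, $\Pi$ projects onto $a_0^\perp$ and $\beta_0=\Psi a_0$. Let $\mathsf m(z)$ be the Stieltjes transform of the limiting spectrum of $W_0^\top W_0/d$. It solves $z=-1/\mathsf m+\gamma_2/(1+\mathsf m)$.

**Lemma C.1.** *In probability,*
$$\langle\hat\beta,\beta\rangle\to\kappa_1,\qquad \|\hat\beta\|^2\to\kappa_2,\qquad \|\beta_0\|^2\to\kappa_0,\qquad \langle\beta_0,\beta\rangle,\ \langle\beta_0,\hat\beta\rangle\to0 .$$
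*For $z<0$, let $G=(W_0^\top\Pi W_0/d-z)^{-1}$. Then $x^\top Gx'-\mathsf m(z)\langle x,x'\rangle\to0$ for all $x,x'\in\{\beta,\hat\beta,\beta_0\}$.*

*Proof.* Let $g=X^\top\beta$. Then $\langle\hat\beta,\beta\rangle=g^\top(S+\lambda)^{-1}y/d$ and $\|\hat\beta\|^2=y^\top S(S+\lambda)^{-2}y/d$. The matrix $S-gg^\top/d$ is orthogonally invariant and independent of $(g,y)$. So the limits depend only on the limiting Gram matrix of $(g,y)/\sqrt n$. We may thus take $y=\mu_*g+s_*g'$ with $g'$ an independent standard Gaussian vector. The Marchenko–Pastur law then gives $\kappa_1$ and $\kappa_2$.

Let $w_i$ be the rows of $W_0$, and set
$$g_0=W_0^\top a_0/\sqrt d,\qquad D=\mu\lambda(\hat\Sigma+\lambda)^{-1},\qquad \psi_i=-(\hat\Sigma+\lambda)^{-1}\tilde X\sigma_\perp(\tilde X^\top w_i).$$
Then $\beta_0=Dg_0+\beta'$ with $\beta'=\sum_ia_{0,i}\psi_i/\sqrt d$. The vectors $\beta,\hat\beta,Dg_0$ are independent of the orthogonally invariant matrix $G$, so the last claim holds for them. Also $\|Dg_0\|^2\to\int\mu^2\lambda^2(x+\lambda)^{-2}d\pi$, and $Dg_0$ is asymptotically orthogonal to $\beta$ and $\hat\beta$.

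It remains to treat $\beta'$. Given $X$, each $\psi_i$ is a centered Lipschitz function of $w_i$. By Lemma A.2(i), in operator norm,
$$\mathbb E\psi_iw_i^\top=o(1),\qquad \mathbb E\psi_i\psi_i^\top=\nu_0\hat\Sigma(\hat\Sigma+\lambda)^{-2}+o(1).$$
For a bounded matrix $A$ independent of $w_i$, the Gaussian Poincaré inequality shows that $\psi_i^\top Aw_i/d$ and $\psi_i^\top A\psi_i/d$ have conditional variance $O(1/d)$. Let $G_0=(W_0^\top W_0/d-z)^{-1}$. Removing row $i$ by the Sherman–Morrison formula gives, in $L^1$,
$$\tfrac1d\psi_i^\top G_0w_i\to0,\qquad \tfrac1d\psi_i^\top G_0Dw_i\to0,\qquad \tfrac1d\psi_i^\top G_0\psi_i\to\mathsf m(z)\int\frac{\nu_0x}{(x+\lambda)^2}d\pi .$$
The Gaussian vector $a_0$ is independent of $(W_0,X,y)$, so its bounded linear forms vanish and its bounded quadratic forms concentrate on normalized traces. Hence $x^\top G_0\beta'\to0$ for $x\in\{\beta,\hat\beta,g_0,Dg_0\}$, and $\beta'^\top G_0\beta'$ tends to the last limit above. The same holds with $I$ and $1$ in place of $G_0$ and $\mathsf m$. Finally, $G-G_0=Gg_0g_0^\top G_0/\|a_0\|^2$, so $\|(G-G_0)\beta'\|\to0$. ∎

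### C.4 Proof of Theorem 5.2

Let $s=\sqrt\delta$ and $\tau_*=\eta-2/c\ne0$. Then $\|F_0\|,\|\bar y\|\le Cs$, $\|r_0\|\asymp s$ and $b=O(s^2)$.

**Step 1: the catapult.** For a constant $C_*$ chosen below, consider the region
$$\bar q/2\le q\le2,\qquad \tau\le\eta,\qquad \int_0^t\|r\|^{1/2}dt\le C_* .\tag{C.1}$$
Constants $C$ and $O(\cdot)$ do not depend on $C_*$ or $s$. Constants $C'$ and $O'(\cdot)$ may depend on $C_*$. In this region $\|F\|,\|r\|,\|K^{-1}\|\le C$, and (B.5) gives
$$q=1-2\tau/\eta+O(s).\tag{C.2}$$
Let $\rho_t=\sup_{t'\le t}\|\Pi a_{t'}\|$. Projecting (B.2) gives $\|\Pi F_t\|\le C(s+\rho_t)$. Lemma B.1 then gives $d\|\Pi a\|^2\le C(s^2+\rho_t^2)\|r\|dt$. By Gronwall's inequality,
$$\|\Pi a\|+\|\Pi F\|+\|\Pi M\|\le C's.\tag{C.3}$$
Since $q$ is bounded below and steps are small, $a=\sqrt q\,a_0+O'(s)$. Test (B.2) against $a_t$, and use $f=-r+O(s)$ and (C.2):
$$r^\top H^{-1}r=q\Big(q-1+c\int_0^tq\,d\tau\Big)+O'(s)=\frac{cq}\eta\,\tau(\tau_*-\tau)+O'(s).\tag{C.4}$$
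The left side is nonnegative, so $\tau\le\max\{\tau_*,0\}+C's$. Since $1-2\max\{\tau_*,0\}/\eta=\bar q$, the first two bounds in (C.1) are not reached for small $s$.

For the third bound, write (B.4) as
$$dV=\Big(\frac c\eta(\tau_*-2\tau)+O(\|r\|+s)\Big)\eta^2\|r\|^2dt,\qquad V\asymp\|r\|^2 .$$
If $\tau_*<0$, then $\|r\|^2=O'(s)$ by (C.4), and $V$ decays exponentially.

If $\tau_*>0$, fix a small $\vartheta>0$ independent of $C_*$, and then take $s$ small. By (C.4), there are three stages:

- While $\tau\le\vartheta$, we have $dV\ge V\,dt/C$.
- While $\vartheta\le\tau\le\tau_*-\vartheta$, we have $\|r\|\ge1/C$, so this stage lasts at most $C$ epochs.
- Afterwards, $dV\le-V\,dt/C$.

As $V$ is bounded, $\int\|r\|^{1/2}dt\le C$ in both cases. Choose $C_*$ larger than this constant. Then (C.1) holds at all times, and SGD converges.

If $\mathcal L\le\epsilon_0$, then $V\le C\epsilon_0V_0$. For $\tau_*>0$ and small $\epsilon_0$, this is possible only in the last stage. In both cases, (C.2) and (C.4) give $q=\bar q+O'(s)$. By (A.2),
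$$\beta_\theta=\hat\beta+\sqrt{\bar q}\,\beta_0+O'(s+\sqrt{\epsilon_0}).\tag{C.5}$$
Equation (5.1) and Lemma C.1 now give the test error.

**Step 2: the noise misses every fixed direction.** The catapult can change $\Pi W/\sqrt d$ by order one in operator norm. We show that the change is small on all *fixed* vectors, meaning vectors of norm at most one determined by the data and the initialization.

For a fixed $w\in\mathbb R^n$, let $\Gamma_w=\int_0^\infty e^{-xH}ww^\top e^{-xH}dx$. This matrix is positive semidefinite, has bounded trace, and satisfies $H\Gamma_w+\Gamma_wH=ww^\top$. By (C.3), $K=qH+rr^\top/q+O'(s)$. Lemma B.1 gives
$$d(r^\top\Gamma_wr)=-2\eta\,r^\top\Gamma_wKr\,dt\le-\eta q\langle w,r\rangle^2dt+C's\|r\|^2dt .$$
Thus $\int\langle w,r\rangle^2dt\le C's$. By Hölder's inequality and (C.1),
$$\int|\langle w,r\rangle|\,dt\le\Big(\int\langle w,r\rangle^2dt\Big)^{1/3}\Big(\int\|r\|^{1/2}dt\Big)^{2/3}\le C's^{1/3}.\tag{C.6}$$
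For a fixed $e\perp a_0$, let $N=\langle e,a\rangle^2+\|M^\top e\|^2$, so that $N_0=0$. The vector $w'=F_0^\top e/(Cs)$ is fixed. Lemma B.1 and (C.3) give
$$d\|\Pi Mw\|^2\le C's^2|\langle w,r\rangle|\,dt,\qquad dN\le C's^2|\langle w',r\rangle|\,dt+CN\|r\|\,dt .$$
By (C.6) and Gronwall's inequality, both quantities are at most $C's^{7/3}$.

By Proposition A.1, $E:=\Pi(W-W_0)/\sqrt d$ equals $\mu\sqrt{h/d}\;\Pi M\tilde X^\top/s$ up to $o(1)$. Therefore $\|E\|\le C'$, while $E$ and $E^\top$ map each fixed vector to a vector of norm at most $C's^{1/6}$.

**Step 3: the spectral measure.** Write $W^\top W/d=W^\top\Pi W/d+uu^\top$ with $u=W^\top a_0/(\|a_0\|\sqrt d)$. At an iterate with $\mathcal L\le\epsilon_0$, (C.3) and (C.5) give
$$u=u_*+O'(s+\sqrt{\epsilon_0}),\qquad u_*=\big(\hat\beta/\sqrt{\bar q}+\beta_0\big)/\mu .$$
Let $A=W^\top W/d$ and $A_*=W_0^\top\Pi W_0/d+u_*u_*^\top$. Both have norm at most $C'$. By Step 2, $A-A_*$ maps each fixed vector to one of norm $O'(s^{1/6}+\sqrt{\epsilon_0})$. The vectors $A_*^j\beta$ are bounded multiples of fixed vectors, and
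$$(A^k-A_*^k)\beta=\sum_{j<k}A^{k-1-j}(A-A_*)A_*^j\beta .$$
So each moment of $\chi$ is within $O'(s^{1/6}+\sqrt{\epsilon_0})$ of the corresponding moment of the spectral measure of $A_*$ at $\beta$. Both measures have uniformly bounded support, so it suffices to find the limit of the latter.

By Lemma C.1, $\|u_*\|^2\to1+\ell$ and $\langle u_*,\beta\rangle^2/\|u_*\|^2\to\alpha_\eta:=\kappa_1^2/(\kappa_2+\bar q\kappa_0)$. The Sherman–Morrison formula and Lemma C.1 give, for $z<0$,
$$\beta^\top(A_*-z)^{-1}\beta\ \to\ (1-\alpha_\eta)\,\mathsf m(z)+\alpha_\eta\frac{\mathsf m(z)}{1+(1+\ell)\mathsf m(z)}=:\int\frac{d\chi_\eta(x)}{x-z}.\tag{C.7}$$
On $(E_+,\infty)$, the function $\mathsf m$ is real analytic and increases from $-1/(1+\sqrt{\gamma_2})$ to $0$. So $\chi_\eta$ has mass there exactly when $\mathsf m=-1/(1+\ell)$ has a solution, that is, when $\ell>\sqrt{\gamma_2}$. Substituting in $z=-1/\mathsf m+\gamma_2/(1+\mathsf m)$ places the pole at $(1+\ell)(1+\gamma_2/\ell)$. Its mass is
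$$\alpha_\eta\,\mathsf m^2\,\frac{dz}{d\mathsf m}=\alpha_\eta\Big(1-\frac{\gamma_2}{\ell^2}\Big).\qquad∎$$
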